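# The Degree and Accuracy of Correct Recognition Algorithms on a Random Control Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomials of degree ⌊log₂ q⌋ in binary estimates realize every classification of q objects, and some samples need this degree. We treat a sample drawn independently from an arbitrary distribution on a finite set. Suppose that, for every set Z of objects, the expected number of distinct sampled objects in Z is at most 1 − ε times the dimension of the polynomials of degree at most k on Z. Then degree k + log₂ ln q + O(log(2/ε)) suffices with probability at least 1 − 1/q. If the ratio is at least 1 + ε for some Z, degree k fails with probability at least 1 − exp(−ε²2ᵏ/4). The term log₂ ln q is asymptotically best possible. We also prove, for any linear model, that if each object of a slightly longer sample can be separated from any polylogarithmic number of others by a function of squared norm at most θ/q, θ < 1, then with high probability it can be separated from the whole control sample at about 1/(1 − θ) times that cost. Under this hypothesis we bound the loss of accuracy on new objects caused by correcting a heuristic algorithm.

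## INTRODUCTION

The paper deals with the construction of an algorithm that makes no errors on a given control sample.

The problem is as follows. We have a set $M$ of admissible objects, a class $K\subseteq M$, and a model of heuristic operators that assign numerical estimates to objects. We wish to combine these operators so that the sign of the resulting estimate indicates membership in $K$ for each of $q$ control objects. The resulting algorithm is called correct.

Zhuravlev [1] showed that a correct algorithm exists in the linear closure of any complete model. In [2] he passed to algebraic closures, which consist of polynomials in the operators. Two questions arise at once. What degree is needed? And how does a correct algorithm behave outside the control sample?

The first question has been answered for the worst sample. Degree two is not always enough [3]. D'yakonov [4] found the unimprovable bound, which for one class is $\lfloor\log_2q\rfloor$; see also [5]. This bound is attained on the vertices of a cube and may be far from the degree that a given population requires.

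Here the control sample is drawn at random from an arbitrary distribution on a finite set $M$. We assume neither independence of the features, nor symmetry, nor general position. The main results are the following.

**The degree.** A correct algorithm may fail to exist for an evident reason: some set of objects receives more sample points than the closure has dimensions on that set. Theorem 1 shows that this is essentially the only reason. If the count holds in degree $k$ with a fixed relative margin, then degree $k+\log_2\ln q+O(1)$ suffices with high probability. The margin excludes populations in which some single object is almost certain to be drawn. Theorem 2 shows that the additional term cannot be removed. With the same additional degree, Cover's capacity of two objects per dimension [6] holds without general position.

**The accuracy.** Call the least squared norm of a function equal to 1 at an object and 0 at certain others the price of separating them. Theorem 3 concerns an arbitrary linear closure. It shows that prices at most $\theta/q$, $\theta<1$, against sets of polylogarithmic size in a slightly longer sample control the price against the whole sample. The factor lost, about $1/(1-\theta)$, is sharp. Theorems 4 and 5 deduce conditions under which a heuristic operator can be made correct while changing little on the population. The correction uses the distribution of objects, but only the labels of the control sample. We make no claim about its computational cost.

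The typical degree has been studied before mainly for the uniform distribution on the full Boolean cube, where the question is tied to erasure correction by Reed–Muller codes [7–11]. For that distribution sharper results are known in several ranges of the degree. Their proofs use the symmetry or the product structure of the cube, which a general population lacks.

Exact fitting without loss of accuracy has been studied under the name of benign overfitting [12–15]. The usual hypotheses concern independence or concentration of the features, or the conditioning of the whole Gram matrix. The factor $1/(1-\theta)$ is familiar from the Gaussian case; see also [16]. The bounds for random subdictionaries in [17, 18] use small inner products and lose a logarithmic factor in the sample length. Theorem 3 loses no such factor, but it estimates the diagonal of the inverse Gram matrix and not its least eigenvalue.

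Chapter I gives the definitions. Chapter II determines the degree. Chapter III proves the theorem on prices, and Chapter IV applies it to the correction of algorithms.

## CHAPTER I. BASIC DEFINITIONS

### § 1. Algebraic Closures

Let $M$ be a finite set and let $b_1,\dots,b_n:M\to\{0,1\}$ be functions, called *elementary estimates*. Objects on which all the $b_i$ agree are identified. No bound below depends on $n$ or $|M|$.

**Definition 1.** The *algebraic closure of degree* $k$ is the space $V_k$ of real functions on $M$ given by polynomials of degree at most $k$ in $b_1,\dots,b_n$.

In the estimates calculation model with one-element reference sets [1, Chapter III], the $b_i$ are the threshold proximity functions. Each says whether one feature of the object is close to that feature of one template of the class. Operators are multiplied entrywise, as in [2, 4]. For disjoint classes the columns of the estimation matrix can be chosen independently, so we consider one class.

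For $Z\subseteq M$, let $r_k(Z)$ be the dimension of the restriction of $V_k$ to $Z$.

**Definition 2.** A space of functions is *complete* on $Z$ if its restriction to $Z$ contains all real functions on $Z$. The least $k$ for which $V_k$ is complete on $Z$ is denoted by $\deg Z$.

Completeness is equivalent to the existence of a correct algorithm for every classification of $Z$. Indeed, a linear relation among the values on $Z$ forbids the sign pattern of its coefficients.

Let $\mu$ be a probability distribution on $M$, positive on every object. The control sample $S_1,\dots,S_q$ consists of independent objects with law $\mu$. We write $S^t=\{S_1,\dots,S_t\}$ and $S=S^q$. For any function $w$ on $M$, put $w(Z)=\sum_{x\in Z}w(x)$. With $p(x)=1-(1-\mu(x))^q$, we have $p(Z)=\mathbf E|S\cap Z|$.

**Definition 3.** The *load* of the closure $V_k$ is
$$\ell_k=\max_{\varnothing\ne Z\subseteq M}\frac{p(Z)}{r_k(Z)}.$$

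### § 2. Separation of an Object from a Small Set

A *literal* is a function $b_i$ or $1-b_i$. A *conjunction* of length $j$ is a product of $j$ literals. The degree bound in the next lemma is the worst-case bound of [4]. The bound on the values follows the partial identification method of Wigderson and Yehudayoff [19].

**Lemma 1.** *Let $x\in P\subseteq M$. There is a polynomial $g$ of degree at most $\log_2|P|$ such that $g(x)=1$, $g=0$ on $P\setminus\{x\}$, and $|g|\le|P|^{\log_2|P|}$ on $M$.*

**Proof.** Put $a(s)=s^{\log_2s}$. For a conjunction $C$, let $P_C$ be the part of $P$ on which $C=1$. Suppose that $C$ has length $j$, that $s=|P_C|\le2^{-j}|P|$, and that $y\in P_C$. We show by induction on $s$ that the indicator of $y$ on $P$ is a signed sum of at most $a(s)$ conjunctions of length at most $\log_2|P|$.

For $s=1$ take $C$ itself. If some literal true at $y$ holds on at most half of $P_C$, append it to $C$ and use induction.

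Otherwise, for each $z\in P_C\setminus\{y\}$ choose a literal true at $z$ and false at $y$. It holds on less than half of $P_C$, so induction applies to $z$. Subtract the indicators of all these $z$ from $C$. The number of terms is at most $1+(s-1)a(s/2)\le a(s)$.

The lemma is the case of the empty conjunction. ∎

## CHAPTER II. THE DEGREE OF A CORRECT ALGORITHM

### § 1. Samples with Independent Inclusion of Objects

The proof below differentiates a failure probability and counts pivotal objects. This method was applied to erasures in [20, 8]. Multiplication by a polynomial that vanishes on a small set comes from algebraic decoding [21], and bounds on the size of a closure in terms of its rank occur in [22]. We combine these ideas to obtain a differential inequality that needs no symmetry.

**Lemma 2.** *Let $w:M\to[0,1]$ satisfy $w(Z)\le r_k(Z)$ for all $Z$. Let $X_t$ contain each object $x$ independently with probability $tw(x)$. Then for every integer $d\ge0$ and every $0<t<1$,*
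$$\mathbf P\{\deg X_t>k+d\}\le t\,w(M)\exp\bigl(-2^d(1-t)^2/2\bigr).$$

**Proof.** Let $\operatorname{cl}_jX$ be the set of common zeros of all $f\in V_j$ that vanish on $X$. Thus $r_j(\operatorname{cl}_jX)=r_j(X)$. Put
$$W(X)=\{x\in X:\ x\in\operatorname{cl}_{k+d}(X\setminus\{x\})\}.$$
The set $W(X)$ increases with $X$. It is empty exactly when $\deg X\le k+d$.

Let $A_x$ be the event $x\in\operatorname{cl}_{k+d}(X_t\setminus\{x\})$, and put $H(t)=\sum_xw(x)\mathbf P(A_x)$. Since $A_x$ does not depend on whether $x\in X_t$,
$$\mathbf E|W(X_t)|=tH(t).\tag{1}$$

**1.** Fix $x$, write $X=X_t\setminus\{x\}$, and suppose that $A_x$ occurs. There are numbers $c_y$ such that
$$f(x)=\sum_{y\in X}c_yf(y)\qquad\text{for all }f\in V_{k+d}.\tag{2}$$
Put $P=\{y\in X\setminus W(X):c_y\ne0\}$. For $y\in P$ there is $f\in V_{k+d}$ equal to 1 at $y$ and to 0 on the rest of $X$. By (2), $f(x)=c_y\ne0$. Hence every $y\in P$ is *pivotal*: its removal destroys $A_x$.

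**2.** Suppose that there are fewer than $2^d$ pivotal objects. By Lemma 1 there is $g\in V_d$ with $g(x)=1$ and $g=0$ on $P$. Let $f\in V_k$ vanish on $W(X)$. Applying (2) to $fg$ gives $f(x)=0$. Therefore
$$x\in\operatorname{cl}_kW(X)\subseteq\operatorname{cl}_kW(X_t).$$

**3.** Let $A'_x$ be the event that $A_x$ occurs with fewer than $2^d$ pivotal objects. By step 2, the hypothesis on $w$, and (1),
$$\sum_xw(x)\mathbf P(A'_x)\le\mathbf E\,w\bigl(\operatorname{cl}_kW(X_t)\bigr)\le\mathbf E\,r_k(W(X_t))\le tH(t).$$

**4.** The event $A_x$ is increasing. By the Margulis–Russo formula [23], $t\,\frac{d}{dt}\mathbf P(A_x)$ is the expected number of pivotal objects of $X_t$, counted as zero outside $A_x$. Consequently,
$$tH'(t)\ge2^d\sum_xw(x)\mathbf P(A_x\setminus A'_x)\ge2^d(1-t)H(t).$$
Integrating from $t$ to 1 gives
$$H(t)\le H(1)\exp\bigl(-2^d(t-1-\ln t)\bigr).$$
We have $H(1)\le w(M)$ and $t-1-\ln t\ge(1-t)^2/2$. The lemma now follows from (1) and Markov's inequality. ∎

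### § 2. The Main Theorem

**Theorem 1.** *Let $0<\varepsilon,\delta<1$ and*
$$d=\bigl\lceil\log_2\bigl(8\varepsilon^{-2}\ln(3q/\delta)\bigr)\bigr\rceil .$$
*For every system of elementary estimates and every distribution $\mu$:*

1°. *If $\ell_k\le1-\varepsilon$, then $\mathbf P\{\deg S\le k+d\}\ge1-\delta$.*

2°. *If $\ell_k\ge1+\varepsilon$, then $\mathbf P\{\deg S\le k\}\le\exp(-\varepsilon^22^k/4)$.*

**Proof.** 1°. If $q<2^{d+1}$, then $\deg S\le d$ by Lemma 1. Suppose $q\ge2^{d+1}$.

Continue the sequence $S_1,S_2,\dots$ indefinitely, and let $X$ be the set of its first $\nu$ terms, where $\nu$ is an independent Poisson variable with mean $q'=(1+\varepsilon/2)q$. Then $S\subseteq X$ except with probability $\exp(-\varepsilon^2q/12)\le\delta/2$. Objects belong to $X$ independently, with probabilities
$$p'(x)=1-e^{-q'\mu(x)}\le(1+\varepsilon/2)\,p(x).$$
Take $t=1-\varepsilon/2$ and $w=p'/t$. The hypothesis gives $w(Z)\le r_k(Z)$ for all $Z$. By Lemma 2,
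$$\mathbf P\{\deg X>k+d\}\le\tfrac32q\exp(-2^d\varepsilon^2/8)\le\delta/2 .$$

2°. Choose $Z$ with $p(Z)\ge(1+\varepsilon)r$, where $r=r_k(Z)$. Then $|Z|>r$. Lemma 1 shows that $V_k$ is complete on every set of at most $2^k$ objects, so $r\ge2^k$.

The indicators of the events $x\in S$ are negatively associated [24]. Hence Chernoff's bound applies:
$$\mathbf P\{|S\cap Z|\le r\}\le\exp\Bigl(-\frac{(p(Z)-r)^2}{2p(Z)}\Bigr)\le\exp(-\varepsilon^2r/4).$$
If $|S\cap Z|>r$, then $V_k$ is not complete on $S$. ∎

Thus the degree is located by the point at which the nonincreasing sequence $\ell_0,\ell_1,\dots$ passes through 1. Since $\ell_k\ge\max_xp(x)$, the hypothesis of 1° requires $p(x)\le1-\varepsilon$ for every object. The margin $\varepsilon$ may be any negative power of $\ln q$, and $d$ is still $O(\ln\ln q)$ for $\delta=1/q$.

**Example.** Let $\mu$ be uniform, and let a group act transitively on $M$ and preserve $V_1$. This covers binary descriptions with a fixed number of ones, rankings described by pairwise comparisons, and words of a binary linear code. Choose a set of $D=\dim V_k$ objects on which $V_k$ is complete. Its images under the group meet $Z$ in $D|Z|/|M|$ objects on average, so $r_k(Z)\ge D|Z|/|M|$. Therefore $\ell_k=p(M)/D$, and only the total dimension need be counted.

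**Corollary.** *Assign independent uniform signs to the objects of $S$, and let $\varepsilon,\delta,d$ be as in Theorem 1.*

1°. *If $\ell_k\le2(1-\varepsilon)$, then with probability at least $1-\delta$ some $f\in V_{k+d}$ has these signs on $S$.*

2°. *If $\ell_k\ge2(1+\varepsilon)$, then the probability that some $f\in V_k$ has these signs is at most $2\exp(-\varepsilon^22^k/12)$.*

**Proof.** 1°. As before, suppose $q\ge2^{d+1}$ and pass to $X$. We use the reduction of [11, Lemma 2]. By the formula of Winder and Zaslavsky [25], the number of sign patterns of $V_j$ on $X$ is $\sum_{A\subseteq X}(-1)^{|A|-r_j(A)}$. The proportion of patterns not realized is therefore at most $2\mathbf P\{\deg A>j\}$, where $A$ is a uniformly random subset of $X$.

Objects belong to $A$ independently, with probabilities $p'(x)/2$. Lemma 2 with $t=1-\varepsilon/2$ and $w=p'/(2t)$ gives $2\mathbf P\{\deg A>k+d\}\le\delta/2$.

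2°. Choose $Z$ with $p(Z)\ge2(1+\varepsilon)r$, where $r=r_k(Z)\ge2^k$. Except with probability $\exp(-\varepsilon^2r/8)$, we have $s=|S\cap Z|>(2+\varepsilon)r$. By [6], a space of dimension at most $r$ has at most $2\sum_{i<r}\binom{s-1}{i}$ sign patterns on $s$ objects. By Chernoff's bound this is a proportion at most $\exp(-\varepsilon^2r/12)$ of all patterns. ∎

### § 3. The Additional Degree Is Necessary

**Theorem 2.** *Fix $k\ge1$ and $0<\theta<1$. There is a sequence of populations and sample lengths $q\to\infty$ such that $\ell_k\le\theta$ and, with probability tending to 1,*
$$\deg S\ge k+(1-o(1))\log_2\ln q .$$

**Proof.** Let $n\to\infty$, $N=\binom nk$ and $q=\lfloor\theta N\rfloor$. Let $s$ be the largest integer such that $(\theta2^{-s}/8)^{2^s}\ge n^{-1/2}$. Then $s=(1-o(1))\log_2\ln q$.

The objects are the pairs $(y,z)$, where $y\in\{0,1\}^n$ has exactly $k$ ones and $z\in\{0,1\}^s$. The elementary estimates are the coordinates, and $\mu$ is uniform. Call the $2^s$ objects with a given $y$ a *block*.

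The indicator of a block belongs to $V_k$. Hence $r_k(Z)\ge2^{-s}|Z|$. Since $p(x)\le\theta2^{-s}$, we obtain $\ell_k\le\theta$.

With probability tending to 1, $S$ contains a sample of Poisson length with mean $q/2$. Objects belong to the latter independently, each with probability at least $\theta2^{-s}/8$. So, with probability tending to 1, at least $Nn^{-1/2}/2$ whole blocks lie in $S$.

For $f\in V_{k+s-1}$, the sum $\sum_z(-1)^{z_1+\dots+z_s}f(y,z)$ is a polynomial in $y$ of degree at most $k-1$. If $V_{k+s-1}$ were complete on $S$, these polynomials would take arbitrary values on the whole blocks. They form a space of dimension $O(n^{k-1})=o(Nn^{-1/2})$. Hence $\deg S\ge k+s$. ∎

## CHAPTER III. PRICES IN AN ARBITRARY LINEAR CLOSURE

### § 1. Statement of the Theorem

In this chapter $V$ is any linear space of real functions on $M$. It may be the linear closure of any of the models of [1]. We put $\|f\|^2=\sum_x\mu(x)f(x)^2$.

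**Definition 4.** The *price* of an object $x$ relative to a set $T$ is
$$\beta(x,T)=\min\{\|f\|^2:\ f\in V,\ f(x)=1,\ f=0\text{ on }T\setminus\{x\}\}.$$
The price is infinite if there is no such $f$.

The space $V$ is complete on $S$ exactly when all the prices $\beta(x,S)$, $x\in S$, are finite. The price measures how much a change in one control label changes the operator on the whole population.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $q\ge3$, $0<\varepsilon\le1/2$ and $0<\theta<1-\varepsilon$, and let $m\ge(\varepsilon^{-1}\ln q)^C$ be an integer. Let $G\subseteq M$, and let $\lambda$ be a positive function on $M$ with $\lambda\le\theta/q$ on $G$. Suppose that, with probability at least $1-\delta$, a sample of length $mq$ satisfies the condition*

(L) *$\beta(x,T)\le\lambda(x)$ for each of its objects $x\in G$ and each set $T$ of at most $m$ of its objects.*

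*Then, with probability at least $1-\delta-1/q-q\mu(M\setminus G)$, we have $S\subseteq G$ and*
$$\beta(S_i,S^t)\le\frac{\lambda(S_i)}{1-\varepsilon-\theta t/q}\qquad(1\le i\le t\le q).\tag{3}$$

The denominator is sharp as $\varepsilon\to0$. Take an orthonormal basis of the functions in $V$ that vanish on $T$. For $x\notin T$, the sum of their squares at $x$ is $1/\beta(x,T)$. Hence, if $V$ is complete on $T$,
$$\sum_{x\notin T}\frac{\mu(x)}{\beta(x,T)}=\dim V-|T|.$$
So (3) is attained on average, up to $\varepsilon$, whenever (L) holds with $\lambda=(1+o(1))/\dim V$. This is so for linear functions on the uniform cube $\{-1,1\}^D$ with $q$ proportional to $D$ and $m$ polylogarithmic: all inner products of distinct sample objects are then $O(\sqrt{D\ln D})$ with high probability.

### § 2. Successive Addition of Objects

The next lemma imposes the conditions $f(S_t)=0$ one at a time. It uses a potential with three terms. The first is the norm. The second is a reserve for the objects not yet drawn. The third keeps every value small, so that no single object changes the potential much.

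Let $Y$ be a finite set, and let $U$ be a finite-dimensional space of real functions whose domain contains $Y$. Let $N$ be a positive definite quadratic form on $U$, and let $\pi\ge0$ be a function on $Y$. Write $\pi(u^2)=\sum_{y\in Y}\pi(y)u(y)^2$. Let $y_1,\dots,y_{t_0}$ be a random sequence, whose terms may lie outside $Y$, such that
$$\mathbf P\{y_{t+1}=y\mid y_1,\dots,y_t\}\le\pi(y)\qquad(y\in Y).$$

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\alpha\le1/4$, $L\ge1$ and $t_0\ge140/\alpha$. Suppose that for each $x\in Y$ there is $u\in U$ with $u(x)=1$ and*
$$N(u)+(1+4\alpha)t_0\,\pi(u^2)+\alpha^{-C_0}L^4\sum_{z\in Y\setminus\{x\}}u(z)^4\le1+\frac\alpha2.\tag{4}$$
*Then, with probability at least $1-|Y|e^{-L}$, for each $x\in Y$ there is $u\in U$ such that $u(x)=1$, $N(u)\le1+\alpha$, and $u$ vanishes at all the $y_t\in Y\setminus\{x\}$.*

**Proof.** All constants in $O(\cdot)$ are absolute. Put $\rho=c_0\alpha^3/L$, where $c_0>0$ is a sufficiently small absolute constant.

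**1. The potential.** For $0\le t\le t_0$ put
$$s_t=(1+\alpha)t_0-t,\qquad\Lambda_t=2\rho^{-4}(s_t/s_{t_0})^{140},$$
$$Q_t(u)=N(u)+(1+2\alpha)s_t\,\pi(u^2),\qquad F_t^x(u)=Q_t(u)+\Lambda_t\sum_{z\in Y\setminus\{x\}}u(z)^4.$$
We have $s_t\ge\alpha t_0\ge140$. Hence
$$\sum_{t<t_0}\frac1{s_t}\le\frac1\alpha,\qquad\frac{70}{s_t}\le1-\frac{\Lambda_{t+1}}{\Lambda_t}\le\frac{140}{s_t}.\tag{5}$$

Call $u$ *admissible* for $(x,t)$ if $u(x)=1$ and $u$ vanishes at those of $y_1,\dots,y_t$ that lie in $Y\setminus\{x\}$. Let $\varphi_t(x)$ be the minimum of $F_t^x$ over the admissible functions. Choose $C_0$ so that $\Lambda_0\le\alpha^{-C_0}L^4$. Then (4) gives $\varphi_0(x)\le1+\alpha/2$.

Stop the process when $\varphi_t(x)>1+\alpha$ for some $x\in Y$. It suffices to show that this happens with probability at most $|Y|e^{-L}$.

Consider a time $t<t_0$ before the stop, and let $u_x$ be the minimizer for $x$. Each term of the potential is at most 2. Therefore
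$$|u_x(z)|\le\rho\ \ (z\in Y\setminus\{x\}),\qquad\pi(x)\le\pi(u_x^2)\le2/s_t.\tag{6}$$

**2. One step.** Fix $x$. Write $u=u_x$ and $y=y_{t+1}$, and let $\zeta$ be the quartic term of $F_t^x(u)$. If $y\notin Y$, or $y=x$, or $y$ has been drawn before, put $u'=u$. Otherwise put
$$c=u(y),\qquad\psi=\frac{u_y-u_y(x)\,u}{1-u_y(x)\,u(y)},\qquad u'=u-c\psi .$$
Then $\psi(y)=1$, and $\psi$ vanishes at $x$ and at all earlier draws in $Y$. In either case $u'$ is admissible for $(x,t+1)$, and hence for $(x,t)$. Thus
$$\xi=F_t^x(u')-F_t^x(u)\ge0.$$

We estimate $\xi$ in the second case. Let $\sum'$ denote summation over $Y\setminus\{x,y\}$. Both $Q_t(v)^{1/2}$ and $(\Lambda_t\sum'v^4)^{1/4}$ are seminorms of $v$, and both are at most 2 on $u$ and on $u_y$. By (6), both are $O(\rho)$ on $\psi-u_y$. Consequently,
$$Q_t(\psi)+\Lambda_t\sum{}'\psi^4\le\varphi_t(y)+O(\rho)\le1+2\alpha.\tag{7}$$

The derivative of $F_t^x$ at $u$ in the direction $\psi$ is zero:
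$$2Q_t(u,\psi)+4\Lambda_t\sum{}'u^3\psi+4\Lambda_tc^3=0.\tag{8}$$
By (7) and Hölder's inequality, the first two terms are $O(1)$. Hence $\Lambda_tc^4=O(\rho)$. This is the contribution of $y$ to the quartic term, and it disappears on passing to $u'$. Both seminorms of $u'-u$ are $O(\rho)$. It follows that each of the three terms of $F_t^x$ changes by $O(\rho)$. In particular,
$$0\le\xi=O(\rho).\tag{9}$$

**3. The mean increment.** Expanding $F_t^x(u-c\psi)$ and using (8), we get
$$\xi=c^2Q_t(\psi)+3\Lambda_tc^4+\Lambda_t\sum{}'\bigl(6c^2u^2\psi^2-4c^3u\psi^3+c^4\psi^4\bigr).$$
Since $3c^2\le1/2$, the expression in parentheses is at most
$$c^2(8u^2\psi^2+3c^2\psi^4)\le c^2(32u^4+\psi^4).$$
With (7), this gives
$$\xi\le(1+2\alpha+32\zeta)\,u(y)^2+3\Lambda_tu(y)^4.$$
Let $\mathbf E_t$ denote expectation given $y_1,\dots,y_t$, and put $D=F_t^x-F_{t+1}^x$. By (6) and (5),
$$\mathbf E_t\xi\le(1+2\alpha)\pi(u^2)+\frac{64\zeta+6\zeta}{s_t}\le D(u)=O(1/s_t).\tag{10}$$

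The functional $D$ is a combination of the last two terms of $F_t^x$ with coefficients $O(1/s_t)$. By step 2, $D(u')=D(u)+O(\rho/s_t)$. Therefore
$$\varphi_{t+1}(x)\le F_{t+1}^x(u')=\varphi_t(x)+\xi-D(u')\le\varphi_t(x)+(\xi-\mathbf E_t\xi)+O(\rho/s_t).$$

**4. Summation.** By (5), the remainders add up to $O(\rho/\alpha)\le\alpha/4$. By (9), the martingale differences $\xi-\mathbf E_t\xi$ are $O(\rho)$. By (9), (10) and (5), their conditional variances add up to $O(\rho/\alpha)$.

Freedman's inequality [26] states that a martingale starting at zero, with differences at most $b$ and total conditional variance at most $v$, ever reaches $a>0$ with probability at most $\exp(-a^2/(2v+2ab/3))$. For $a=\alpha/4$ and small $c_0$, this is at most $e^{-L}$. Outside this event $\varphi_t(x)\le1+\alpha$ up to and including the stopping time. A union bound over $x\in Y$ finishes the proof. ∎

### § 3. Proof of Theorem 3

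We draw the sample from a larger pool and use (L) to construct functions that satisfy (4) on the pool.

**1. Parameters.** Put $\alpha=\varepsilon/5$, $L=C_1\ln(q/\varepsilon)$, and
$$R=\Bigl\lceil\frac{30000L}{\alpha^2}\Bigr\rceil,\quad\tau=\frac{\alpha R}{100},\quad\omega=\frac{\alpha^{C_0+1}}{4L^4},\quad\eta=\frac{\omega}{32R},\quad J=\Bigl\lceil\frac{64R^2}{\omega}\Bigr\rceil .$$
The numbers $R$, $J$ and $1/\eta$ are bounded by a fixed power of $L/\alpha$. We can therefore choose the absolute constant $C_1\ge1$ so that
$$\bigl(2+(2J+2)Rq+2Rq^2\bigr)e^{-L}\le1/q,\tag{11}$$
and then choose $C$ so that $m\ge2JR/\eta$. In particular, $m\ge2R$ and $m\ge140/\alpha$.

We use Bernstein's inequality in the following form. A sum of independent Poisson variables with weights in $[0,1]$ and mean at most $R$ exceeds its mean by $\tau$ with probability at most $\exp(-\tau^2/(3R))\le e^{-L}$.

**2. The pool.** Continue the sequence $S_1,S_2,\dots$ indefinitely. Its first $\nu$ terms form the pool, where $\nu$ is an independent Poisson variable with mean $Rq$. The multiplicities $\nu(y)$ of the objects in the pool are independent Poisson variables with means $Rq\mu(y)$. Except with probability $2e^{-L}$,
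$$(R-\tau+1)q\le\nu\le2Rq.\tag{12}$$
Except with a further probability $\delta$, the pool satisfies (L). Put
$$Y=\{y\in G:\nu(y)>0\},\qquad\pi(y)=\frac{\nu(y)}{\nu-q}.$$

Let $U=\{f\sqrt\lambda:f\in V\}$ and $N_0(u)=\sum_y\mu(y)u(y)^2/\lambda(y)$. For a fixed $x$, the substitution $u=f\sqrt{\lambda/\lambda(x)}$ preserves zeros and gives $u(x)=f(x)$ and $N_0(u)=\|f\|^2/\lambda(x)$. Also,
$$q\sum_{y\in G}\mu(y)u(y)^2\le\theta N_0(u).\tag{13}$$

**3. A sequence of separating functions.** Fix $x\in G$. We may suppose that $\beta(x,\varnothing)\le\lambda(x)$, since otherwise $x\in Y$ contradicts (L). Then $q\mu(x)\le\theta$.

Start with $T_0=\varnothing$ and repeat the following for $j=1,\dots,J$. If $\beta(x,T_{j-1})\le\lambda(x)$, let $u_j\in U$ correspond to the minimizer in Definition 4. Otherwise put $u_j=0$. Set
$$H_j=\{y\in G\setminus\{x\}:u_j(y)^2>\eta\}.$$
Expose the multiplicities on $H_j$, and put $T_j=T_{j-1}\cup(H_j\cap Y)$.

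The function $u_j$ depends only on multiplicities exposed earlier, and it vanishes at every exposed object of the pool. Given the past, the other multiplicities remain independent Poisson variables. By (13), we have three estimates, each conditional on the past.

1°. The number $|T_j\setminus T_{j-1}|$ is dominated by a Poisson variable with mean $R/\eta$. It exceeds $2R/\eta$ with probability at most $e^{-L}$.

2°. By Bernstein's inequality, except with probability $e^{-L}$,
$$\sum_{y\in G\setminus(H_j\cup\{x\})}\nu(y)u_j(y)^2\le A,\qquad A=R(\theta-q\mu(x))+\tau\le2R.$$

3°. By Markov's inequality, $\sum_{y\in H_j}\nu(y)u_j(y)^2\le2R$ with probability at least $1/2$. Call $j$ *good* if this holds.

Whether $j$ is good is known after step $j$. By Azuma's inequality, at least $J/4$ indices are good except with probability $e^{-J/8}\le e^{-L}$.

None of this involves $\nu(x)$. Thus the probability that $x\in Y$ and one of these $2J+1$ bounds fails is at most $Rq\mu(x)(2J+1)e^{-L}$. Moreover, $\mathbf P\{\nu(x)=i+1\}\le Rq\mu(x)\mathbf P\{\nu(x)=i\}$. Hence
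$$\nu(x)\le Rq\mu(x)+\tau+1\tag{14}$$
except with probability $Rq\mu(x)e^{-L}$. Summing over $x$, all the bounds hold for all $x\in Y$ except with probability $(2J+2)Rqe^{-L}$.

**4. Averaging.** Suppose that these bounds, (12) and (L) hold, and let $x\in Y$. Since $|T_j|\le2JR/\eta\le m$, condition (L) shows that $u_j(x)=1$ for every $j$. Let $u$ be the average of the $u_j$ over the good indices. Then $u(x)=1$ and $N_0(u)\le1$.

On $Y\setminus\{x\}$ write $u=v+v'$. Here $v$ averages the parts of the $u_j$ outside $H_j$, and $v'$ averages the parts on $H_j$. All sums in the next two displays are over $Y\setminus\{x\}$. By convexity, $v^2\le\eta$ and $\sum\nu(y)v(y)^2\le A$. The sets $H_j\cap Y$ are disjoint, because later functions vanish on them. Therefore
$$\sum\nu(y)v'(y)^2\le\frac{8R}J\le\frac\omega{8R}.$$
It follows that
$$\sum u^4\le8\Bigl(2R\eta+\frac{\omega^2}{64R^2}\Bigr)\le\omega,\qquad\sum\nu(y)u(y)^2\le\Bigl(\sqrt A+\frac1{\sqrt{8R}}\Bigr)^2\le A+2.\tag{15}$$
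Adding (14) and using (12), we obtain
$$q\,\pi(u^2)\le\frac{R\theta+2\tau+3}{R-\tau}\le\theta+\frac\alpha{20}.\tag{16}$$

**5. Application of Lemma 3.** Condition on all the multiplicities, and suppose that they satisfy the assumptions of step 4. The order of the pool is uniformly random. So at each of the first $q$ steps, an object $y\in Y$ is drawn with conditional probability at most $\pi(y)$.

Fix $t\le q$. If $t<140/\alpha$, then (3) follows directly from (L) when $S\subseteq G$. Otherwise put
$$\kappa=1-(1+4\alpha)\theta t/q>0,\qquad N=\kappa N_0,\qquad t_0=t.$$
By (15) and (16), the left side of (4) is at most
$$\kappa+(1-\kappa+\alpha/10)+\alpha/4\le1+\alpha/2.$$
Lemma 3 now applies. Except with probability $2Rqe^{-L}$, if $S\subseteq G$ then
$$\beta(S_i,S^t)\le\frac{1+\alpha}\kappa\,\lambda(S_i)\qquad(i\le t).$$
Since $\kappa/(1+\alpha)\ge\kappa-\alpha\ge1-\varepsilon-\theta t/q$, this gives (3).

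It remains to sum the exceptional probabilities over $t$, apply (11), and note that $\mathbf P\{S\not\subseteq G\}\le q\mu(M\setminus G)$. ∎

## CHAPTER IV. THE ACCURACY OF CORRECT ALGORITHMS

### § 1. Correction in a Linear Closure

Let $\chi$ be any real function on $M$. For recognition, $\chi=1$ on the class $K$ and $\chi=-1$ elsewhere. Let $f_0\in V$ be a heuristic operator, chosen independently of the control sample.

**Definition 5.** If $V$ is complete on $S^t$, the *correction* $f_t$ is the element of $V$ nearest to $f_0$ among those equal to $\chi$ on $S^t$.

For $\chi=\pm1$, the sign of $f_q$ is a correct algorithm. For every $\gamma>0$, its probability of error on a new object is at most
$$\mu\{\chi f_0\le\gamma\}+\gamma^{-2}\|f_q-f_0\|^2.$$
It therefore suffices to estimate $\|f_q-f_0\|$.

**Theorem 4.** *Assume the hypotheses of Theorem 3, and put $h=(1-\varepsilon)/(1-\varepsilon-\theta)$. There is an event $E$ of probability at least $1-\delta-1/q-q\mu(M\setminus G)$ on which $V$ is complete on $S$, and such that for all $\chi$ and $f_0\in V$*
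$$\mathbf E\bigl[\|f_q-f_0\|^2;E\bigr]\le(h^2-1)\|\chi-f_0\|^2.$$
*If $f_0$ is the best approximation to $\chi$ in $V$, then $h^2$ may be replaced by $h$.*

**Proof.** Put $\kappa=(1-\varepsilon)q/\theta$. Let $E_t$ be the event that $\beta(S_i,S^i)\le1/(\kappa-i)$ for all $i\le t$, and let $E=E_q$. Theorem 3 gives the required probability. On $E_t$ the space $V$ is complete on $S^t$, since the minimizers form a triangular system.

Let $\psi_t$ be the minimizer for $\beta(S_t,S^t)$. On $E_t$,
$$f_t=f_{t-1}+(\chi-f_{t-1})(S_t)\,\psi_t.$$
Indeed, the right side equals $\chi$ on $S^t$, and its difference from $f_0$ is orthogonal to every function in $V$ that vanishes on $S^t$.

If $S_t$ is a repeated object, the coefficient of $\psi_t$ is zero. Otherwise $\psi_t$ vanishes on $S^{t-1}$ and is orthogonal to $f_{t-1}-f_0$. Put $D_t=\mathbf E[\|f_t-f_0\|^2;E_t]$. Since $S_t$ is independent of the past,
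$$D_t\le D_{t-1}+\frac{\mathbf E\bigl[\|\chi-f_{t-1}\|^2;E_{t-1}\bigr]}{\kappa-t}.$$

Let $e_0=\|\chi-f_0\|^2$. The numerator is at most $2(e_0+D_{t-1})$. If $f_0$ is the best approximation, it is at most $e_0+D_{t-1}$ by orthogonality. So $e_0+D_t$ grows at step $t$ by a factor at most $(1+1/(\kappa-t))^2$ in the first case, and at most $1+1/(\kappa-t)$ in the second. Finally,
$$\prod_{t=1}^q\Bigl(1+\frac1{\kappa-t}\Bigr)=\frac\kappa{\kappa-q}=h.\qquad∎$$

### § 2. Correction in Algebraic Closures

For algebraic closures, condition (L) can be replaced by a condition on single objects. Put
$$\lambda_k(x)=\min\{\|f\|^2:\ f\in V_k,\ f(x)=1\}.$$
This is the Christoffel function of the population.

**Theorem 5.** *For $q\ge16$ there are an integer $d=O(\ln\ln q)$ and a number $B=\exp O((\ln\ln q)^2)$, depending only on $q$, such that the following holds for every system of elementary estimates, every $\mu$ and every $k$.*

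1°. *Let $0<\theta\le1/4$ and $G=\{x:\lambda_k(x)\le\theta/(Bq)\}$. There is an event $E$ of probability at least $1-1/q-q\mu(M\setminus G)$ on which $V_{k+d}$ is complete on $S$. For every $\chi$ and every $f_0\in V_{k+d}$, the correction in $V_{k+d}$ satisfies*
$$\mathbf E\bigl[\|f_q-f_0\|^2;E\bigr]\le12\,\theta\,\|\chi-f_0\|^2.$$

2°. *Fix a sample $S$ on which $V_k$ is complete, and fix $f_0\in V_k$. Let the labels $\chi(x)$, $x\in S$, be independent random variables with variance at least $\sigma^2$. Then every rule that chooses $f\in V_k$ equal to $\chi$ on $S$ satisfies*
$$\mathbf E\|f-f_0\|^2\ge\sigma^2\sum_{x\in S}\lambda_k(x).$$

**Proof.** 1°. Take $\varepsilon=1/2$, $m=\lceil(2\ln q)^C\rceil$, $d=\lfloor\log_2(m+1)\rfloor$ and $B=(m+1)^{2\log_2(m+1)}$. Let $|T|\le m$. Multiply the minimizer for $\lambda_k(x)$ by the polynomial of Lemma 1 for the set $T\cup\{x\}$. This shows that $\beta(x,T)\le B\lambda_k(x)$ in the space $V_{k+d}$.

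Thus (L) always holds with $\lambda=B\lambda_k$, and Theorem 4 applies with $\delta=0$. Here $h=1/(1-2\theta)\le1+4\theta$, so $h^2-1\le12\theta$.

2°. Let $\psi_x\in V_k$ be the minimizer for $\beta(x,S)$. The smallest correction is $\sum_{x\in S}(\chi-f_0)(x)\psi_x$. By independence, its expected squared norm is at least $\sigma^2\sum_x\|\psi_x\|^2$, and $\|\psi_x\|^2\ge\lambda_k(x)$. ∎

Suppose, for example, that $\lambda_k$ has the same order of magnitude $\lambda$ at all objects and that the sample has order $q$ distinct objects. Then exact fitting of noisy labels in degree $k$ changes the operator by at least a constant times $\sigma^2q\lambda$ in mean square. If $Bq\lambda\to0$, where $B=q^{o(1)}$, then $O(\ln\ln q)$ further degrees give a correct algorithm whose change is negligible compared with the error of $f_0$. We do not know whether $B$ can be replaced by a constant with so few additional degrees.
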